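# POLYNOMIALLY MANY YES/NO ANSWERS SUFFICE TO OPTIMIZE OVER THE REACHABLE REGION OF HIDDEN POLYNOMIAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats minimization over a set $\Omega\subseteq\mathbb R^n$ defined by unknown polynomial inequalities. The only access to them is an exact oracle that says whether a trial point satisfies them all. Call a point of a given unit box *reachable* if a cube of radius $w$ can slide to it from the starting point, with its center in the box, without leaving $\Omega$.

The main result is a randomized algorithm that, for a known 1-Lipschitz objective and with high probability, finds a feasible point whose value exceeds the best reachable value by at most $2w$. The number of oracle calls is polynomial in $n$, in a bound $s$ on the sum of the degrees, in the VC dimension of a known family of such sets containing $\Omega$, and in $\log(1/w)$. No convexity, constraint qualification or bound on the coefficients is needed. The computation between calls is not bounded.

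For constraints of fixed degree, with the margin measured by normalized constraint values, we also give a randomized polynomial-time reduction, in real arithmetic, to at most $s+1$ problems with explicit constraints. Examples show that exponentially many calls are necessary if reachability is dropped, or if $\Omega$ may be a union of two polyhedra.

**Key words.** Hidden constraints, extreme barrier, membership oracle, global optimization, oracle complexity, semialgebraic sets.

## 1. Introduction

We introduce and analyze a class of *boundary sampling* algorithms for minimizing a function $f$ over

$$\Omega=\{x\in\mathbb R^n : c_i(x)\le 0,\ i=1,\dots,m\},\tag{1.1}$$

where the $c_i$ are unknown polynomials. An oracle reports whether a trial point lies in $\Omega$. It gives no constraint value, and it does not say which constraint is violated.

This is the oracle for which Audet and Dennis [2] designed the Mesh Adaptive Direct Search (MADS) algorithms. They proved Clarke stationarity at limits of refining subsequences, provided the hypertangent cone is nonempty and the refining directions are dense in it. Their last test problem raises a further issue: how well can a method follow a feasible region that becomes very narrow? Recent successors of MADS retain the hypertangent hypothesis [3]. The survey [7] records no complexity bound for mesh-based methods with simple decrease, and a recent bound for nonsmooth random polling is exponential in $n$ [17].

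For convex sets the situation is much better. Given a ball inside a bounded convex body, a linear function can be minimized to accuracy $w$ with a number of yes/no answers polynomial in $n$ and $\log(1/w)$. This result goes back to Yudin and Nemirovski and to Grötschel, Lovász and Schrijver [11]. Lee, Sidford and Vempala [15] made the count nearly quadratic in $n$.

The objective of this paper is to show that, for polynomial constraints, *connectedness can replace convexity* in such an oracle bound. Let $X=[-\frac12,\frac12]^n$, let $B_w(x)$ be the closed cube of radius $w$ about $x$, and let $x_0\in X$ satisfy $B_w(x_0)\subseteq\Omega$. The *reachable region* is

$$\mathcal R_w(\Omega)=\{y:\ \text{some path in $X$ from $x_0$ to $y$ has $B_w(x)\subseteq\Omega$ at each of its points $x$}\}.$$

Suppose that $\Omega$ belongs to a known family of sets (1.1), of Vapnik–Chervonenkis (VC) dimension $V$, whose degrees sum to at most $s$. For a known 1-Lipschitz $f$, Theorem 3.10 gives, with high probability, a point

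$$\hat x\in\Omega\quad\text{with}\quad f(\hat x)\le\inf_{\mathcal R_w(\Omega)}f+2w,\tag{1.2}$$

after a number of oracle calls polynomial in $n$, $s$, $V$ and $\log(1/w)$.

For $m$ arbitrary quadratic constraints, for instance, the count is polynomial in $n$, $m$ and $\log(1/w)$. The route to the best point may be exponentially long and exponentially narrow, and $f$ may increase along it. Thus relaxed equality constraints are covered. So are polynomial matrix inequalities, stability constraints, and unknown objectives that are maxima of polynomials.

Even with explicit constraints, (1.2) includes the NP-hard problem of minimizing a quadratic over a box, so one cannot expect a polynomial bound on total computation. Our second result, Theorem 4.2, shows that for fixed degree the *additional* computation caused by hiding the constraints is polynomial. It replaces them by at most $s$ explicit polynomial cuts, generated as a solver needs them. There the margin is measured by normalized constraint values instead of by a cube.

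The idea behind both results is that the boundary of $\Omega$ lies on at most $s$ irreducible hypersurfaces, and a small patch of each determines all of it. An algorithm that samples a patch whenever it meets the boundary should therefore be surprised at most $s$ times.

The difficulty is that yes/no answers give only finite precision. Irreducibility is unstable, different constraints may nearly coincide, and no condition number is available. Theorem 3.7 overcomes this. It says that among $s+1$ randomly sampled points of a hypersurface of degree $s$, two are likely to give comparable magnitudes to every polynomial in a prescribed list. Its constants do not depend on any coefficient.

The closest earlier work that we know is that of Kwek and Pitt [13]. They learn intersections of halfspaces with membership queries, and their use of bisection and local fitting is the degree-one prototype of our sampling step. Sampling and interpolating irreducible components is standard when the equations are known [19]. For higher degrees, negative results on actively learning a whole classifier are discussed in [4]. Statistical models of unknown constraints are used in [8, 10], without bounds of the present kind. Vempala and Wibisono [20] sample efficiently from nonconvex sets under isoperimetric and growth conditions, and they point out that an optimizer can hide in a part too small to matter for sampling. We know of no earlier polynomial bound for (1.2), even for quadratic constraints.

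Section 2 presents the algorithm class, and Section 3 contains its analysis and the proof of (1.2). Section 4 gives the instance with explicit cuts. Section 5 gives applications and examples that delimit the results.

**Notation.** The norm $\|\cdot\|$ is the $\ell_\infty$ norm, and Lipschitz constants refer to it. We write $U=[-1,1]^n$, and $\log$ is to base 2. A family of sets has VC dimension $V$ if $V$ is the largest size of a finite set from which it cuts out every subset. Families are assumed to be parametrized semialgebraically, and choices to be measurable.

## 2. Boundary sampling algorithms

We first fix the sets under consideration.

**DEFINITION 2.1.** *A basic set of degree at most $s$ is a set (1.1) in which the $c_i$ are nonconstant real polynomials whose degrees sum to at most $s$. Any of the inequalities may be strict.*

Throughout, $\Omega$ is such a set and $P=c_1\cdots c_m$. We assume $m\ge1$, since otherwise no trial point is infeasible. The oracle's answer is constant on every connected set on which $P$ has no zero.

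The algorithm has a step size $0<\delta\le\frac1{10}$ with $B_\delta(x_0)\subseteq\Omega$. A *chain* is a sequence $z_0=x_0,z_1,\dots,z_J$ in $X$ with $\|z_{j+1}-z_j\|\le\delta$.

Every path in $X$ from $x_0$ contains a chain with the same endpoint and at most

$$K_0=2\lceil1/\delta\rceil^n$$

points. Indeed, in a shortest such chain, nonconsecutive points are more than $\delta$ apart. A cube of side $\delta$ therefore contains at most two of its points.

A *segment* is a pair $\ell=(a,b)\in\mathbb R^{2n}$, and we write $\ell(t)=a+t(b-a)$. It is *crossing* if $a\in\Omega$ and $b\notin\Omega$.

**DEFINITION 2.2.** *A run on $\ell$ queries $a$ and $b$, and stops if $\ell$ is not crossing. Otherwise it starts from the bracket $[t_0^-,t_0^+]=[0,1]$ and performs $T$ steps. Each step draws $t$ uniformly from the current bracket and queries $\ell(t)$. Then $t$ replaces the left end if $\ell(t)\in\Omega$, and the right end otherwise. The bracket after step $i$ is $[t_i^-,t_i^+]$, and its length is $\Delta_i$.*

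Every bracket contains a root of $P\circ\ell$. A step retains at most the longer of two pieces, so $\mathbb E\Delta_T\le(3/4)^T$. Consequently

$$\Pr[\Delta_T>2^{-T/4}]\le2^{-T/7}.\tag{2.1}$$

Let $0<\beta\le\frac12$ be the permitted failure probability, and let $K$ bound the total number of points in all chains to be used. The precision parameters are

$$0<\theta\le\Big(\frac{\delta\beta}{2nsK}\Big)^{C_0},\quad \rho=\theta^4,\quad\lambda=\log\frac1\rho,\quad H=1800s^6\lambda,\quad T=\lceil80sH\rceil,\tag{2.2}$$

where $C_0$ is a sufficiently large absolute constant. This choice ensures that $\theta$ times any of the fixed polynomials in $n,s,K,1/\delta,1/\beta$ and $T$ that occur below is small.

> **A GENERAL BOUNDARY SAMPLING ALGORITHM**
>
> Repeat the following steps.
>
> - SEARCH: Use the current model of $\Omega$ to select a chain $z_0,\dots,z_J$.
> - PROBE: Let $\tilde z_j$ be independent uniform points of $B_\delta(z_j)$. If $\tilde z_J\in\Omega$, report it and end the iteration, which is *successful*. Otherwise, bisect on the index $j$ to find a crossing segment $\ell_*=(\tilde z_j,\tilde z_{j+1})$.
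> - SAMPLE: Draw $M$ segments $\ell=\ell_*+\rho u$, with independent $u$ uniform in $[-1,1]^{2n}$. Perform $R$ independent runs on each.
> - UPDATE: Revise the model.

An instance specifies $M$, $R$, the model and the SEARCH. The PROBE is well defined because $\tilde z_0\in\Omega$. It examines only $O(\log(2K))$ points of the chain, and the other perturbations need not be generated.

Every segment that can be sampled lies in $U^2$, and

$$\text{both of its ends lie within $3\delta$ of the chain point $z_j$.}\tag{2.3}$$

## 3. Complexity analysis

The first subsection collects estimates on random segments. The second proves the quantitative substitute for counting irreducible components. The third exploits the fact that a basic set is an intersection. The fourth derives the complexity results.

### 3.1. Preliminaries

Let $\tilde P$ be the product of the distinct irreducible factors of $P$, and let $\tilde s\le s$ be its degree. Put

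$$F_\ell(t)=t(1-t)\tilde P(\ell(t)).$$

Let $D(\ell)$ be the resultant of $F_\ell$ and its derivative, with formal degrees $\tilde s+2$ and $\tilde s+1$. This is a polynomial in $\ell$ of degree at most $(2s+3)s\le5s^2$. It is nonzero exactly when $F_\ell$ has $\tilde s+2$ distinct complex roots. A general line meets the reduced hypersurface $\tilde P=0$ in $\tilde s$ distinct points, so $D\not\equiv0$.

**DEFINITION 3.1.** *A vector $u\in[-1,1]^{2n}$ is admissible for $\ell_*$ if $D(\ell_*+\zeta u)\ne0$ for all complex $|\zeta|\le\theta^2$. The segment $\ell_*$ is generic if a uniform $u$ is admissible with probability at least $1-\theta$.*

If $D(a,b)\ne0$, then $P(a)P(b)\ne0$. Hence $\ell_*+\rho u$ is crossing whenever $\ell_*$ is crossing and $u$ is admissible.

**LEMMA 3.2.** *With probability at least $1-\beta/2$, every segment found by the PROBE step is generic.*

*Proof.* Given the past, a pair $\ell_*$ of consecutive perturbed points is uniform in a cube of radius $\delta$ in $\mathbb R^{2n}$. Fix $u\ne0$. On almost every line $x\mapsto\ell+xu$, the polynomial $D$ has at most $5s^2$ complex zeros. The real $x$ within $\theta^2$ of one of them have measure at most $10s^2\theta^2$.

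The orthogonal projection of the cube along $u$ has volume $(2\delta)^{2n-1}\|u\|_1/\|u\|_2$. Thus $u$ is inadmissible with probability at most $10ns^2\theta^2/\delta$. By Fubini's theorem and Markov's inequality, $\ell_*$ is nongeneric with probability at most $10ns^2\theta/\delta$. Sum over the at most $K$ pairs and use (2.2). ■

We will use the inequality of Brudnyi and Ganzburg [6]. If $C\subset\mathbb R^\nu$ is a convex body, $E\subseteq C$ has positive measure, and $A$ is a polynomial of degree at most $q$, then

$$\max_C|A|\le\big(4\nu|C|/|E|\big)^q\sup_E|A|.$$

**LEMMA 3.3.** *Let $A$ be a polynomial on $\mathbb R^{2n}$ of degree at most $q$, where $q\ge1$. Let $C\subseteq U^2$ be a cube of radius $\rho$. Then $|A|\ge\rho^{3q}\max_{U^2}|A|$ on all but a fraction $\rho$ of $C$.*

*Proof.* Chebyshev's bound on the growth of a polynomial, applied along lines through the center of $C$, gives $\max_{U^2}|A|\le(4/\rho)^q\max_C|A|$. Suppose the exceptional set occupied more than a fraction $\rho$. Then $A\not\equiv0$, and the two inequalities would give

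$$\max_{U^2}|A|\le(32n\rho)^q\max_{U^2}|A|.$$

This is impossible, since $32n\rho<1$. ■

A run on a crossing segment $\ell$ is *balanced at $t$* if $P(\ell(t))=0$, $\Delta_T\le2^{-T/4}$, and

$$\Delta_i\ge\rho\Delta_{i-1}\ \ (1\le i\le T),\qquad\min\{t-t_i^-,\ t_i^+-t\}\ge\rho^{4s}\Delta_i\ \ (0\le i\le T).$$

Such a run exhibits a change of answer across $t$ at a long range of scales.

**LEMMA 3.4.** *Let $\ell_*$ be a generic segment found by the PROBE step. With probability at least $1-2\theta$, a sampled segment is crossing and a run on it is balanced at some $t$.*

*Proof.* The segment $\ell=(a,b)$ is crossing except with probability $\theta$. By Lemma 3.3, except with probability $2\rho$, both $|P(a)|$ and $|P(b)|$ are at least $\rho^{3s}\max_U|P|$. The Markov inequality for polynomial derivatives gives $|(P\circ\ell)'|\le2s^2\max_U|P|$ on $[0,1]$. Hence $P\circ\ell$ has at most $s$ roots in $[0,1]$, all at distance at least $\rho^{4s}$ from $0$ and $1$.

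Except with probability $2s\rho T$, the point drawn at each step $i$ is at distance at least $\rho\Delta_{i-1}$ from all these roots. In that case any root $t$ in the last bracket satisfies the second displayed condition. The first holds because the new bracket has the drawn point as an end and contains $t$.

By (2.1), the total failure probability is at most $\theta+2\rho+2s\rho T+2^{-T/7}\le2\theta$. ■

The last preliminary is the classical Newton polygon argument [16]. For numbers $\alpha_0,\dots,\alpha_d\ge0$, not all zero, the function $x\mapsto\max_i(\log\alpha_i+ix)$ is convex and piecewise affine. It has at most $d$ *breakpoints*. On each interval of their complement a single index attains the maximum.

**LEMMA 3.5.** *Let $r>0$ and $\kappa\geq 0$. If $\log r$ is at distance greater than $\kappa$ from every breakpoint, then the maximizing index $i$ satisfies $\alpha_ir^i>2^\kappa\alpha_jr^j$ for all $j\ne i$.*

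*Proof.* We may assume $\alpha_j>0$. The difference of the $i$th and $j$th affine functions has slope of modulus at least 1. It is nonnegative on an interval of radius greater than $\kappa$ about $\log r$. Its value at $\log r$ therefore exceeds $\kappa$. ■

### 3.2. A pigeonhole principle for hypersurfaces

A *site* is a pair $(\ell,t)\in U^2\times\mathbb R$ with $P(\ell(t))=0$. We first show that, at most sites, a polynomial takes one of only $s$ orders of magnitude.

**LEMMA 3.6.** *Let $G(\ell,t)$ be an everywhere positive real polynomial of degree at most $q$, where $q\ge1$. There exist at most $s$ real numbers, called levels, and a set $\mathcal T\subseteq U^2$ such that:*

- *$\mathcal T$ contains all but a fraction $(s+1)\rho$ of every cube of radius $\rho$ in $U^2$;*
- *at every site with $\ell\in\mathcal T$, the number $\log G(\ell,t)$ is within $7sq\lambda$ of a level.*

*Proof.* Form the resultant in $t$, with formal degrees $\deg P$ and $q$:

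$$\operatorname{Res}_t\big(P(\ell(t)),\ \omega-G(\ell,t)\big)=\sum_{i=0}^sA_i(\ell)\,\omega^i.$$

It has degree $q$ in the coefficients of the first polynomial and degree at most $s$ in those of the second. Hence $\deg A_i\le2sq$. The coefficient of $\omega^{\deg P}$ is $\pm P_{\rm top}(b-a)^q$, where $P_{\rm top}$ is the leading form of $P$. So the numbers $\alpha_i=\max_{U^2}|A_i|$ are not all zero.

Take their breakpoints as the levels. Let $\mathcal T$ be the set where $|A_i(\ell)|\ge\rho^{6sq}\alpha_i$ for every $i$. Lemma 3.3 gives the first assertion.

At a site, $\omega=G(\ell,t)$ makes the resultant vanish. Suppose that $\ell\in\mathcal T$ and that $\log\omega$ is farther than $7sq\lambda$ from all levels. By Lemma 3.5, some index $i$ satisfies

$$|A_i(\ell)|\omega^i>\rho^{-sq}\alpha_j\omega^j\ge s\,|A_j(\ell)|\omega^j\qquad\text{for all }j\ne i.$$

Then the sum cannot vanish, which is a contradiction. ■

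Two sites $\sigma$ and $\bar\sigma$ are *comparable* on a list $\mathcal G$ of polynomials in $(\ell,t)$ if

$$2^{-H}|g(\bar\sigma)|\le|g(\sigma)|\le2^H|g(\bar\sigma)|\qquad\text{for all }g\in\mathcal G.$$

All our upper bounds rest on the next theorem.

**THEOREM 3.7.** *Let $\mathcal G$ be a fixed list of at most $4s^2$ real polynomials of degree at most $4s$. Let $\sigma_k=(\ell_k,t_k)$, $k=0,\dots,s$, be random, with each $\ell_k$ uniform in some cube of radius $\rho$ in $U^2$. Then the probability that all the $\sigma_k$ are sites and no two are comparable on $\mathcal G$ is at most $\frac12$.*

*Proof.* For $\varepsilon>0$, let $E_\varepsilon$ be the event that all the $\sigma_k$ are sites and that, for each pair, the two values of $\log(g^2+\varepsilon^2)$ differ by more than $2H$ for some $g\in\mathcal G$. Every outcome of the event in the statement belongs to $E_\varepsilon$ for all small $\varepsilon$. By Fatou's lemma, it suffices to show $\Pr[E_\varepsilon]\le\frac12$.

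Draw exponents $e_g$ uniformly from $\{1,\dots,4s^2\}$, independently of each other and of the $\sigma_k$. Set

$$G=\prod_{g\in\mathcal G}(g^2+\varepsilon^2)^{e_g}.$$

Its degree is at most $q=128s^5$.

First condition on the exponents and apply Lemma 3.6. Except with probability $(s+1)^2\rho\le\frac14$, all the $\ell_k$ lie in $\mathcal T$. If all $s+1$ of the $\sigma_k$ are sites, two of them then share a level. Their values of $\log G$ differ by at most $14sq\lambda\le H$.

Next condition on the $\sigma_k$, and suppose that $E_\varepsilon$ holds. For a given pair, choose $g$ as in the definition of $E_\varepsilon$, and fix all exponents except $e_g$. At most one value of $e_g$ brings the two values of $\log G$ within $H$ of each other. There are at most $s^2$ pairs, so this happens for some pair with probability at most $\frac14$.

Combining the two estimates gives $\Pr[E_\varepsilon]\le\frac14+\frac14$. ■

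### 3.3. A parity argument

A polynomial may vanish inside the set that it defines, but it cannot change sign there. The next lemma transfers this fact between comparable sites.

For a basic set $\Omega'$ of degree at most $s$, expand $c(\ell(t+r))$ in powers of $r$ for each of its constraints $c$. Let $\mathcal G(\Omega')$ be the list of all the coefficients. It consists of at most $2s$ polynomials in $(\ell,t)$, each of degree at most $2s$.

**LEMMA 3.8.** *Let a run on $\ell$ be balanced at $t$. Let $(\bar\ell,\bar t)$ be a site with $\bar t\in[0,1]$ and $\bar\ell([-1,2])\subseteq\Omega'$. If $(\ell,t)$ and $(\bar\ell,\bar t)$ are comparable on $\mathcal G(\Omega')$, then $\Omega'$ disagrees with $\Omega$ at some point queried by the run.*

*Proof.* For a constraint $c$ of $\Omega'$, write

$$v(r)=c(\ell(t+r))=\sum_jv_jr^j,\qquad\bar v(r)=c(\bar\ell(\bar t+r))=\sum_j\bar v_jr^j.$$

Then $\bar v\le0$ on $[-1,1]$, and $|v_j|$ and $|\bar v_j|$ agree within a factor $2^H$. If $\bar v\equiv0$, then $v\equiv0$. For each of the other constraints, take the breakpoints of the numbers $|\bar v_j|$. There are at most $s$ breakpoints in total.

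Since $T/4\ge10(s+1)H$, some open subinterval of $[-T/4,0]$ of length $10H$ contains no breakpoint. The numbers $\log\Delta_i$ decrease from $0$ to at most $-T/4$, in steps of at most $\lambda\le H$. Hence some $\log\Delta_i$ is farther than $4H$ from every breakpoint.

Put $r^\pm=t_i^\pm-t$. Balance and the inequality $4s\lambda\le H$ place both $\log|r^-|$ and $\log|r^+|$ in $[\log\Delta_i-H,\ \log\Delta_i]$. This interval is farther than $3H$ from every breakpoint.

Fix a constraint with $\bar v\not\equiv0$. By Lemma 3.5, one term $\bar v_jr^j$ exceeds every other term in modulus by more than a factor $2^{3H}$, at all four points $\pm r^-$ and $\pm r^+$. Since $2^H\ge s$, this term determines the sign of $\bar v$ there. Because $\bar v\le0$ on $[-1,1]$, the index $j$ is even.

By comparability, $v_jr^j$ exceeds every other term of $v$ in modulus by more than a factor $2^H$, at both $r^-$ and $r^+$. As $j$ is even, $v(r^-)$ and $v(r^+)$ have the same sign.

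Thus every constraint of $\Omega'$ has the same sign at $\ell(t_i^-)$ as at $\ell(t_i^+)$. So $\Omega'$ contains both points or neither, whereas $\Omega$ contains exactly one. ■

### 3.4. A hierarchy of complexity results

Let $\mathcal S$ be a known family of basic sets of degree at most $s$. Suppose that it contains $\Omega$ and has VC dimension at most $V$, where $V\ge1$. Let $0<w\le\frac18$ and $B_w(x_0)\subseteq\Omega$.

> **THE CONSISTENT INSTANCE**
>
> - PARAMETERS: Take $\delta=w/10$, $R=1$, and the largest $\theta$ allowed by (2.2). Let $M$ be the least integer with $M\ge64s^2$ and
> $$2\big(2M(T+2)+1\big)^V\,2^{-M/(16s^2)}\le\frac{\beta}{2(s+1)}.$$
> - SEARCH: Select a set $\Omega'\in\mathcal S$ that agrees with all oracle answers so far, and a chain with $B_w(z_j)\subseteq\Omega'$ for every $j$.

The value of $M$ comes from the following bound [5]. Suppose that a class of events induces at most $\Pi$ patterns on any $2M$ points, and that $M\ge8/\varepsilon$. Then $M$ independent samples hit every event of the class that has probability greater than $\varepsilon$, except with probability at most $2\Pi\,2^{-\varepsilon M/2}$.

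**THEOREM 3.9.** *However the SEARCH makes its selections, with probability at least $1-\beta$ the consistent instance has at most $s$ unsuccessful iterations.*

*Proof.* Condition on the segment $\ell_*$ of an unsuccessful iteration. Its $M$ runs are independent and identically distributed lists of at most $T+2$ points. Associate with each $\Omega'\in\mathcal S$ the event that $\Omega'$ disagrees with $\Omega$ somewhere on a run. By Sauer's lemma, these events induce at most $(2M(T+2)+1)^V$ patterns on $2M$ runs. Therefore, except with probability $\beta/(2(s+1))$, the following holds:

(∗) Every $\Omega'\in\mathcal S$ that agrees with the $M$ runs disagrees with a run on a freshly sampled segment with probability at most $1/(8s^2)$.

Together with Lemma 3.2, this shows that with probability at least $1-\beta$, each of the first $s+1$ unsuccessful iterations that occurs has a generic segment and satisfies (∗).

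Fix such an outcome, and suppose that it has $s+1$ unsuccessful iterations. Number them $0,\dots,s$, and let $\Omega_0,\dots,\Omega_s$ be the sets selected in them. Let $\mathcal G$ be the union of the lists $\mathcal G(\Omega_k)$. It has at most $2s(s+1)\le4s^2$ members.

For each $k$, draw a fresh segment $\ell_k$ and a fresh run, as in iteration $k$. Let $t_k$ be a point at which the run is balanced, or $0$ if there is none. Consider three events.

1. Some run is not balanced. By Lemma 3.4, this has probability at most $2(s+1)\theta\le\frac18$.
2. For some $j<k$, the set $\Omega_k$ disagrees with the fresh run on $\ell_j$. Since $\Omega_k$ agrees with the original runs of iteration $j$, property (∗) bounds this probability by $\frac18$.
3. All the $(\ell_k,t_k)$ are sites and no two are comparable on $\mathcal G$. By Theorem 3.7, this has probability at most $\frac12$.

Some draw avoids all three events. For that draw there are $j<k$ with comparable sites. By (2.3), $\ell_k([-1,2])$ lies within $9\delta<w$ of a point of the $k$th chain, and hence in $\Omega_k$. Lemma 3.8 now says that $\Omega_k$ disagrees with the run on $\ell_j$. This is the second event, a contradiction. ■

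To optimize, we let the SEARCH choose the most favorable consistent set. This is the familiar principle of optimism; see [18], for example.

**THEOREM 3.10.** *Let $\Omega$ belong to a known family of basic sets of degree at most $s$ and VC dimension at most $V$, where $V\ge1$. Let $0<w\le\frac18$, and let $x_0\in X$ be given with $B_w(x_0)\subseteq\Omega$. Let $f$ be known and 1-Lipschitz on $U$. There is a randomized algorithm that returns a point $\hat x\in\Omega$ satisfying (1.2) with probability at least $1-\beta$, and that makes*

$$O\Big(s^{10}L\,\big(V\log(2sVL)+\log\tfrac1\beta\big)\Big),\qquad L=n\log\tfrac1w+\log\tfrac s\beta,$$

*oracle calls. The implied constant is absolute.*

*Proof.* Use the consistent instance with $K=(s+1)K_0$. Among all consistent sets and all their permitted chains of at most $K_0$ points, select a pair for which $f(z_J)$ is within $w$ of the infimum. Stop at the first successful iteration and return $\tilde z_J$. Return $x_0$ if the first $s+1$ iterations are all unsuccessful.

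The set $\Omega$ itself is always consistent, and every point of $\mathcal R_w(\Omega)$ ends one of its permitted chains. Hence $f(z_J)\le\inf_{\mathcal R_w(\Omega)}f+w$ at every iteration. By Theorem 3.9, a successful iteration occurs with probability at least $1-\beta$. Then $f(\tilde z_J)\le f(z_J)+\delta$ gives (1.2).

The number of calls is at most $(s+1)\big(M(T+2)+O(\log K)\big)$. Here $T=O(s^7L)$ and $M=O\big(s^2(V\log(2sVL)+\log(1/\beta))\big)$. ■

As $w$ decreases to zero, $\mathcal R_w(\Omega)$ exhausts the connected component of $x_0$ in $X\cap\operatorname{int}(\Omega)$. In particular, suppose that $\Omega\subseteq X$ is the closure of its interior and that this interior is connected. Then the right side of (1.2) tends to the global minimum.

The VC dimension can be replaced by a count of unknown parameters.

**COROLLARY 3.11.** *Suppose that the $m$ constraints are $c_i(x,\pi)$, where the $c_i$ are known polynomials of degree at most $\Delta$ in $(x,\pi)$, and $\pi\in\mathbb R^p$ is unknown. Under the hypotheses of Theorem 3.10 on $w$, $x_0$ and $f$, the number of calls is polynomial in $n,m,\Delta,p,\log(1/w)$ and $\log(1/\beta)$.*

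*Proof.* Discard the parameters that give empty sets, and discard constant constraints. Then $s\le m\Delta$. Goldberg and Jerrum [9] show that any family defined by a Boolean formula in $m$ such inequalities has $V\le2p\log(8e\Delta m)$. ■

For $m$ completely unknown constraints of degree $d$, one has $p=m\binom{n+d}d$ and $\Delta=d+1$. The objective may be hidden as well. As in the extreme barrier approach, it is evaluated only at feasible points.

**COROLLARY 3.12.** *In Corollary 3.11, let $f$ instead be the maximum of $m'$ polynomials $f_j(x,\pi)$ of the same kind, and suppose that it can be evaluated at feasible points. Assume that $f$ is 1-Lipschitz and $|f|\le\frac14$ on $U$. Then the conclusion holds with $m+m'$ in place of $m$, and with $4w$ in place of $2w$ in (1.2).*

*Proof.* The epigraph $\Omega^+=\{(x,\eta):x\in\Omega,\ f(x)\le\eta\}$ is a basic set. Membership in it is decided by one oracle call and at most one evaluation of $f$. Start from $(x_0,\frac12)$. For $y\in\mathcal R_w(\Omega)$, a cube of radius $w$ can move at height $\frac12$ to $(y,\frac12)$, and then down to $(y,f(y)+2w)$, without leaving $\Omega^+$. Apply Corollary 3.11 to the objective $\eta$. ■

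## 4. An implementation with explicit cuts

The consistent instance searches over all sets that fit the data. We now replace that search by linear algebra, and leave only an explicit optimization problem to a solver.

### 4.1. The cutting instance

Suppose that each $c_i$ has degree at most $d$, and that the absolute values of its coefficients sum to at most 1. For $0<w\le1$, assume that

$$x_0\in\Omega_w:=\{x\in X:\ c_i(x)\le-w\text{ for all }i\}.$$

Let $s=md$ and $N=\binom{n+d}d$. Let $\phi(x)\in\mathbb R^N$ list the monomials of degree at most $d$. Every such monomial, and hence every $c_i$, is $d$-Lipschitz on $U$. Take

$$\delta=\frac w{12dN},\qquad\varepsilon=\frac\beta{100(s+1)^3},\qquad M=\Big\lceil\frac N\varepsilon\Big\rceil,\qquad R=\Big\lceil\frac1{\varepsilon^2}\ln\frac{2M}\varepsilon\Big\rceil,$$

together with $\theta=(\delta\beta/(2NsK))^{C_0}$ and $\eta=2^{-H}w/8$. For large $C_0$ we have

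$$(M+1)\big(\theta+2\theta RT+R\,2^{-T/7}\big)\le\varepsilon,\qquad d\sqrt M\,2^{1-T/4}\le\eta.\tag{4.1}$$

> **GENERATION OF A CUT**
>
> - SAMPLE: Draw one number $\tau$ uniformly from $(0,1)$. On each of the $M$ segments $\ell$, let $\hat t$ be the $\lceil\tau R\rceil$th smallest of the $R$ values $t_T^-$. Take $\hat t=0$ if $\ell$ is not crossing. Call the resulting points $\ell(\hat t)$ by the names $y_1,\dots,y_M$.
> - UPDATE: Form
> $$A=I+\eta^{-2}\sum_{j=1}^M\phi(y_j)\phi(y_j)^T,\qquad h(x)=\big(\phi(x)^TA^{-1}\phi(x)\big)^{1/2}.$$
> Add the cut $h(x)^2\ge w^2/4$ to the model.

The SEARCH may select any chain whose points satisfy all current cuts. Each cut is a polynomial inequality of degree at most $2d$. Since $A\succeq I$, the function $h$ is $d\sqrt N$-Lipschitz on $U$.

The function $1/h^2$ is a regularized empirical Christoffel function [14]. The shared random threshold $\tau$ is a device from replicable algorithms [12]. Its purpose here is to place all the $y_j$ near the zero set of the *same* constraint, even when several boundaries are arbitrarily close together.

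### 4.2. Complexity analysis

For the analysis, imagine one extra point $y_{M+1}$, generated in the same way and with the same $\tau$.

**LEMMA 4.1.** *Let $\ell_*$ be generic and crossing. With probability at least $1-3(s+1)\varepsilon$, there is an index $i$ such that, on each of the $M+1$ segments, $c_i\circ\ell$ has a root $t\in[0,1]$ with $|t-\hat t|\le2^{1-T/4}$.*

*Proof.* Let $0=t_0<t_1<\dots<t_p<t_{p+1}=1$ be the roots of $F_{\ell_*}$ in $[0,1]$. Here $1\le p\le s$.

*Continuation of the roots.* Fix an admissible $u$, and write $F_\zeta=F_{\ell_*+\zeta u}$. On the disc $|\zeta|<\theta^2$, the roots of $F_\zeta$ are pairwise distinct holomorphic functions. For real $\zeta$, real roots stay real and keep their order, and nonreal roots stay nonreal. Hence the continuations $t_j(\rho)$ are exactly the roots of $F_\rho$ in $[0,1]$. The oracle's answer between two consecutive roots does not change as $\zeta$ goes from $0$ to $\rho$.

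For $1\le j\le p$, the root $t_j(\zeta)$ is always simple, so it belongs to the same irreducible factor of $\tilde P$ throughout the disc. It is therefore a root of a constraint $c_{i(j)}$, where $i(j)$ does not depend on $u$.

*Stability of the gaps.* The function $g(\zeta)=t_{j+1}(\zeta)-t_j(\zeta)$ has no zero. Let $\gamma$ be a complex number that is not a difference of roots of $F_0$. The resultant in $t$ of $F_\zeta(t)$ and $F_\zeta(t+\gamma)$ is a polynomial in $\zeta$ of degree at most $2s(s+2)\le6s^2$. It is nonzero at $0$, and it vanishes wherever $g=\gamma$. Thus, apart from finitely many exceptions, $g$ takes each value at no more than $6s^2$ points.

It follows that the image of a holomorphic branch of $\ln g$ contains no disc of radius greater than $6\pi s^2$. Such a disc would contain $6s^2+1$ points with a common, nonexceptional exponential.

By the Bloch–Landau theorem [1], the image of a disc of radius $r$ under a holomorphic function contains a disc of radius $r/4$ times the modulus of the derivative at the center. Applying this with $r=\theta^2/2$ gives $|(\ln g)'|\le48\pi s^2/\theta^2$ on $[0,\rho]$. Therefore

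$$\big|\ln\big(g(\rho)/g(0)\big)\big|\le48\pi s^2\theta^2\le\theta.$$

*Coupling.* Let $\psi$ be the increasing piecewise affine bijection of $[0,1]$ that sends each $t_j$ to $t_j(\rho)$. Its slopes lie in $[e^{-\theta},e^\theta]$, and it preserves the oracle's answers away from the roots. It sends the uniform law on an interval to within total variation $2\theta$ of the uniform law on the image.

Hence the $R$ runs on $\ell=\ell_*+\rho u$ can be coupled with $R$ independent runs on $\ell_*$ so that, except with probability $2\theta RT$, all brackets correspond under $\psi$.

*Selection of a root.* For a run on $\ell_*$, let $Y\in\{1,\dots,p\}$ be the least index such that $t_Y$ lies in the last bracket. Let $\Phi$ be the distribution function of $Y$. Except with probability $2(s+1)\varepsilon$, the threshold satisfies

$$\Phi(j-1)+\varepsilon<\tau<\Phi(j)-\varepsilon$$

for some $j$, which depends only on $\ell_*$ and $\tau$.

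By Hoeffding's inequality, the $\lceil\tau R\rceil$th smallest of $R$ copies of $Y$ then equals $j$, except with probability $2e^{-2\varepsilon^2R}$. Except with probability $R\,2^{-T/7}$, every run on $\ell_*$ has $|t_T^--t_Y|\le2^{-T/4}$. Order statistics are 1-Lipschitz and commute with $\psi$. On these events, $|\hat t-t_j(\rho)|\le2^{1-T/4}$.

Take $i=i(j)$. Summing over the $M+1$ segments, and including the chance that $u$ is inadmissible, the failure probability is at most

$$2(s+1)\varepsilon+(M+1)\big(\theta+2\theta RT+R\,2^{-T/7}+2e^{-2\varepsilon^2R}\big)\le(2s+4)\varepsilon\le3(s+1)\varepsilon.\qquad■$$

**THEOREM 4.2.** *Under the assumptions of Section 4.1, let the SEARCH select any chains that satisfy the current cuts, with at most $K$ points in total. With probability at least $1-\beta$, every cut holds throughout $\Omega_w$, and at most $md$ iterations are unsuccessful.*

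*A successful iteration makes one oracle call. Apart from the SEARCH, an unsuccessful iteration uses a number of oracle calls, uniform random numbers and real arithmetic operations that is polynomial in $m,d,N,\log(1/w),\log K$ and $1/\beta$.*

*Proof.* The cost follows from the values of $M$, $R$ and $T$. Consider an unsuccessful iteration with generic $\ell_*$, and put $A'=A+\eta^{-2}\phi(y_{M+1})\phi(y_{M+1})^T$.

The $M+1$ nonnegative numbers $\eta^{-2}\phi(y_j)^TA'^{-1}\phi(y_j)$ are exchangeable. Their sum is the trace of $I-A'^{-1}$, which is at most $N$. By the Sherman–Morrison formula, the last of them equals $\kappa/(1+\kappa)$, where $\kappa=h(y_{M+1})^2/\eta^2$. Hence

$$\Pr[h(y_{M+1})>\eta]\le\frac{2N}{M+1}\le2\varepsilon.$$

Let $E$ be the event that $h(y_{M+1})\le\eta$ and that the conclusion of Lemma 4.1 holds. It fails with probability at most $4(s+1)\varepsilon$.

Call the iteration *sound* if, given everything except the extra sample, $E$ fails with probability at most $1/(4(s+1))$. By Markov's inequality, the iteration is unsound with probability at most $16(s+1)^2\varepsilon$. Together with Lemma 3.2, this shows that with probability at least $1-\beta$, each of the first $s+1$ unsuccessful iterations that occurs is sound. Fix such an outcome.

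In a sound iteration, $E$ has positive conditional probability. By (4.1), some constraint therefore satisfies $|c_i(y_j)|\le\eta/\sqrt M$ for all $j\le M$. Its coefficient vector $\mathbf c$ has $\mathbf c^TA\,\mathbf c\le2$. The Cauchy–Schwarz inequality gives $c_i(x)^2\le2h(x)^2$ for every $x$, so the cut holds on $\Omega_w$.

Suppose now that there are $s+1$ unsuccessful iterations, with cut functions $h_0,\dots,h_s$. Draw an extra sample for each, on segments $\ell_0,\dots,\ell_s$. With probability at least $\frac34$, all the corresponding events $E$ hold. They provide sites $(\ell_k,t_k)$ with $t_k\in[0,1]$, and (4.1) gives

$$h_k(\ell_k(t_k))\le2\eta.$$

For $j<k$, the $k$th chain satisfies the $j$th cut. So (2.3) gives

$$h_j(\ell_k(t_k))\ge\frac w2-3\delta d\sqrt N\ge\frac w4.$$

Since $(w/4)^2>2^H(2\eta)^2$, no two of these sites are comparable on the list of polynomials $h_j(\ell(t))^2$, $j=0,\dots,s$. These have degree at most $4d\le4s$. This contradicts Theorem 3.7. ■

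The theorem applies to any solver, local or global, that supplies a route to its proposed point. With a global solver it gives the following reduction.

**COROLLARY 4.3.** *Under the assumptions of Section 4.1, let $f$ be known and 1-Lipschitz on $U$. Suppose that a solver minimizes $f(z_J)$ to within $w$ over chains of at most $K_0$ points that satisfy given cuts, and that it gives access to the chain by index. Then, with probability at least $1-\beta$, at most $md+1$ calls to the solver yield $\hat x\in\Omega$ with*

$$f(\hat x)\le\inf_Cf+2w,$$

*where $C$ is the connected component of $x_0$ in $\Omega_w$. For fixed $d$, all other work is polynomial in $n,m,\log(1/w)$ and $1/\beta$.*

*Proof.* Take $K=(s+1)K_0$. By Theorem 4.2, with probability at least $1-\beta$ the cuts hold on $C$ and one of the first $s+1$ iterations is successful. The set $C$ is semialgebraic, hence path connected, so each of its points ends a chain available to the solver. Conclude as in Theorem 3.10. ■

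## 5. Examples

We give one group of applications and two lower bounds. The lower bounds show that neither reachability nor the form (1.1) can be omitted.

### 5.1. Matrix inequalities and stability

Let $Q(x)$ be an $r\times r$ matrix whose entries are unknown polynomials of fixed degree $d$.

If $Q$ is symmetric, then $Q(x)\succeq0$ holds exactly when, for each $k\le r$, the sum of the principal minors of order $k$ is nonnegative. This is a basic set of degree at most $dr^2$.

For general $Q$, all eigenvalues have negative real part exactly when the $r$ Hurwitz determinants are positive. This is a basic set of degree at most $dr^3$.

In both cases there are at most $r^2\binom{n+d}d$ unknown parameters. Corollary 3.11 gives a number of calls polynomial in $n$, $r$ and $\log(1/w)$. For example, a known Lipschitz cost of a static output feedback gain can be minimized over the reachable stabilizing gains of an unknown linear plant of known order. The only observation needed is whether each trial gain stabilizes the plant.

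### 5.2. A feasible point that is not reachable

Let $f(x)=x_1$ and $x_0=(\frac14,0,\dots,0)^T$. For each of the $2^{n-1}$ points $p=(-\frac14,\pm\frac14,\dots,\pm\frac14)^T$, let

$$\Omega_p=\big\{x:\ x_1\big(\tfrac1{64}-\|x-p\|_2^2\big)\le0\big\}.$$

This basic set of degree 3 is the halfspace $x_1\ge0$ together with a Euclidean ball of radius $\frac18$. The balls for different $p$ are disjoint.

Choose $p$ uniformly, and fix the random choices of an algorithm that makes $q$ calls. Until it queries the ball, the algorithm receives the answers of the halfspace alone. On those answers, its queries and its output meet at most $q+1$ of the balls. So it returns a feasible point of negative value with probability at most $(q+1)2^{1-n}$, although the minimum is $-\frac38$.

### 5.3. A union of two polyhedra

With the same $f$, $x_0$ and $p$, let

$$\Omega_p=\{x:\ x_1\ge0\}\ \cup\ \{x:\ |x_i-p_i|\le\tfrac18\text{ for all }i\ge2\}.$$

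A cube of radius $\frac18$ can now slide from $x_0$ to a point with $x_1=-\frac12$. The family has VC dimension at most $n-1$, and each boundary lies on $2n-1$ hyperplanes.

The parts with $x_1<0$ are again disjoint for different $p$, so the same bound $(q+1)2^{1-n}$ applies. Thus (1.2), with $w=\frac18$, requires exponentially many calls. The step of our proof that fails is Lemma 3.8, because a defining polynomial may change sign inside a union.

## 6. Discussion

The analysis in [2] shows that yes/no answers suffice for stationarity in the limit, for very general sets satisfying a constraint qualification. For systems of polynomial inequalities, we have shown that polynomially many answers suffice to compete with the entire reachable region. Narrowness enters only through $\log(1/w)$. With high probability, the number of unsuccessful iterations is at most the total degree bound $s$, which is the count that exact algebraic geometry suggests.

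These are complexity results, and we make no claim of practical efficiency. The exponents are large and have not been optimized. The oracle is assumed exact, and the trial points require many digits.

Two questions remain open. The first is whether the polynomial-time reduction of Section 4 can be obtained with the geometric margin of Section 3. The second is the true dependence of the oracle complexity on $s$.

## REFERENCES

[1] L. V. Ahlfors. An extension of Schwarz's lemma. *Transactions of the American Mathematical Society*, 43:359–364, 1938.

[2] C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17(1):188–217, 2006.

[3] C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes. Adaptive direct search for blackbox optimization. arXiv:2507.23054.

[4] O. Ben-Eliezer, M. Hopkins, C. Yang, and H. Yu. Active learning polynomial threshold functions. In *Advances in Neural Information Processing Systems*, 2022.

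[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[6] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

[7] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro. Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms. arXiv:2403.05322.

[8] M. A. Gelbart, J. Snoek, and R. P. Adams. Bayesian optimization with unknown constraints. arXiv:1403.5607.

[9] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[10] R. B. Gramacy and H. K. H. Lee. Optimization under unknown constraints. arXiv:1004.4027.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, 1988.

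[12] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *Proceedings of the ACM Symposium on Theory of Computing*, 2022.

[13] S. Kwek and L. Pitt. PAC learning intersections of halfspaces with membership queries. *Algorithmica*, 22:53–75, 1998.

[14] J. B. Lasserre and E. Pauwels. The empirical Christoffel function with applications in data analysis. *Advances in Computational Mathematics*, 45:1439–1468, 2019.

[15] Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. In *Proceedings of the Conference on Learning Theory*, 2018.

[16] A. Ostrowski. Recherches sur la méthode de Graeffe et les zéros des polynomes et des séries de Laurent. *Acta Mathematica*, 72:99–257, 1940.

[17] A. Palmieri, F. Rinaldi, and S. Shashaani. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408.

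[18] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems*, 2013.

[19] A. J. Sommese, J. Verschelde, and C. W. Wampler. Numerical decomposition of the solution sets of polynomial systems into irreducible components. *SIAM Journal on Numerical Analysis*, 38(6):2022–2046, 2001.

[20] S. S. Vempala and A. Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622.
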